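\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Rig}{Rig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\spn}{span}

\title{A single matrix makes Robust PCA ill-posed at\\
nearly all nontrivial ranks and sparsities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (PCA), in its least-squares form, approximates a real matrix by the sum of a matrix of rank at most $r$ and a matrix with at most $s$ nonzero entries. For certain pairs $(r,s)$, Tanner, Thompson and Vary (2019) constructed a matrix, depending on the pair, for which no best approximation exists. We show that the matrix need not depend on the pair. For all $m,n\ge5$ there is an almost maximally rigid $m\times n$ integer matrix which, for every $r,s\ge1$, has a best approximation only if it decomposes exactly. In the square case this one matrix has no best approximation for any $r,s\ge1$ with $n\ge r+\sqrt s+3$. The range is optimal up to the additive constant, since every matrix decomposes exactly when $n\le r+\sqrt s$. We also show that almost every $p\times q$ matrix can be bordered by one row and $q+1$ columns so that no best approximation exists for any $1\le r<\min(p,q)$ and $1\le s<(p-r)(q-r)$. An analogous result holds for matrix completion with one missing entry.
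\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) has a solution for every data matrix and every target rank, given by the truncated singular value decomposition. This guarantee is lost when the model allows outliers (Robust PCA) or missing entries (matrix completion). The error may then approach its infimum only along sequences whose low-rank part diverges. A natural response is to change the rank or the number of outliers and try again. In this manuscript we show that this response can fail almost as badly as the dimensions permit. There is a matrix for which every choice of positive rank and sparsity gives a problem with no solution, until the model is large enough to reproduce the matrix exactly. That point is reached only when the model has nearly as many parameters as the matrix has entries; see Theorem~\ref{thm:intro}.

\subsection{Prior work}

All matrices are real, $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_0$ counts nonzero entries. Following \cite{TTV}, we take Robust PCA to be the problem
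\begin{equation}\label{eq:rpca}
\min_X\ \|M-X\|\quad\text{s.t.}\quad
X\in\LS_{m,n}(r,s)=\{L+S\in\R^{m\times n}:\ \rank L\le r,\ \|S\|_0\le s\}.
\end{equation}
We write $\LS_n$ for square matrices and drop the subscripts when the size is clear. The recovery theory of \cite{CLMW,CSPW} treats a convex relaxation under incoherence assumptions. Our concern is whether the minimum in \eqref{eq:rpca} exists.

Gillis and Glineur \cite[Example~2]{GG} give a $2\times2$ matrix with a missing entry and no best rank-one fit. Kumar, Lokam, Patankar and Sarma \cite{KLPS} show that matrix rigidity is not semicontinuous, which means that $\LS(r,s)$ need not be closed. The closest work to ours is that of Tanner, Thompson and Vary \cite{TTV}, who compare the phenomenon with the ill-posedness of low-rank tensor approximation \cite{dSL}. They prove that $\LS_n(r,s)$ is not closed, for $r,s\ge1$, if $n\ge(r+1)(s+2)$, or if $n\ge(r+2)^{3/2}s^{1/2}$ and $s/r$ is a perfect square. They conjecture that $n\ge r+\sqrt{s+1}$ suffices. Tanner and Vary \cite{TV} later restored closedness by imposing a bound on the coherence of $L$.

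The matrices in \cite{TTV} are built for a given pair $(r,s)$. Section~3 of that paper observes that the divergence in its numerical examples goes away for other pairs, and that methods which do not fix both parameters suffer less from it. This raises the question of how many pairs can fail for the same data. Non-closedness of the individual sets does not answer the question, because each set may need its own bad matrix.

\subsection{Main contribution}

Call $M$ \emph{totally ill-posed} if \eqref{eq:rpca} has no solution for any $r,s\ge1$ such that $M\notin\LS(r,s)$. No more can be asked of a given matrix. The sets $\LS(r,0)$ and $\LS(0,s)$ are closed, and if $M\in\LS(r,s)$ then $X=M$ is a solution. The property is significant when $M$ lies in few of the sets $\LS(r,s)$.

\begin{theorem}[One matrix for nearly all parameters]\label{thm:intro}
For all $m,n\ge5$ there is a totally ill-posed matrix $M\in\mathbb{Z}^{m\times n}$ such that
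\begin{equation}\label{eq:range}
M\notin\LS(r,s)\quad\text{whenever}\quad 1\le r\le\min(m,n)-3\quad\text{and}\quad s\le(m-r-3)(n-r-3).
\end{equation}
In particular, for $m=n$, problem \eqref{eq:rpca} for this matrix has no solution for any $r,s\ge1$ with
\[
n\ge r+\sqrt s+3 .
\]
\end{theorem}
\begin{proof}
This follows from Theorem~\ref{thm:open} and Lemma~\ref{lem:rigid}, after a transposition if $m<n$.
\end{proof}

There are $n^3/3+O(n^2)$ pairs $r,s\ge1$ for which $\LS_n(r,s)$ is not the whole space, and we call these pairs nontrivial. The matrix in Theorem~\ref{thm:intro} has no best approximation for all but $O(n^2)$ of them. By comparison, the two conditions of \cite{TTV} quoted above cover $O(n\log n)$ pairs, with a matrix that varies with the pair. The theorem implies non-closedness in the conjectured range up to an additive constant in $n$, but its main content is that one matrix serves for all these pairs at once.

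\begin{corollary}\label{cor}
Let $M$ be totally ill-posed.
\begin{enumerate}
\item[(i)] Let $r,s\ge1$ and $M\notin\LS(r,s)$. If $\rank L^t\le r$, $\|S^t\|_0\le s$ and $\|M-L^t-S^t\|$ tends to the infimum in \eqref{eq:rpca}, then $\|L^t\|\to\infty$ and $\|S^t\|\to\infty$. This applies in particular if $L^t+S^t$ solves \eqref{eq:rpca} for perturbed data $M^t\to M$.
\item[(ii)] Let $\pi(r,s)$ be any real-valued penalty that is nondecreasing in both arguments. Every global minimizer of $\|M-L-S\|^2+\pi(\rank L,\|S\|_0)$ has $L=0$, or $S=0$, or $L+S=M$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), if either component is bounded along a subsequence then both are, and a limit point solves \eqref{eq:rpca}. The last sentence of (i) holds because the distance to a set is continuous. In (ii), a minimizer solves \eqref{eq:rpca} for its own rank and sparsity.
\end{proof}

\subsubsection{Simple example of a totally ill-posed matrix}

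Consider
\begin{equation}\label{eq:example}
M=\begin{pmatrix}4&4&4&0&0\\0&0&0&1&2\\0&0&0&1&-2\end{pmatrix}.
\end{equation}
The two obvious ways to fit the first row are to spend one unit of rank on it or to spend three sparse entries on it. There is a cheaper way in the limit. The sum
\[
\underbrace{\begin{pmatrix}4&4&4&0&1/\epsilon\\ 8\epsilon&8\epsilon&8\epsilon&0&2\\ -8\epsilon&-8\epsilon&-8\epsilon&0&-2\end{pmatrix}}_{\text{rank }1}
+\underbrace{\begin{pmatrix}0&0&0&0&-1/\epsilon\\0&0&0&0&0\\0&0&0&0&0\end{pmatrix}}_{\text{sparsity }1}
\]
fits both the first row and the last column as $\epsilon\to0$. Lemma~\ref{lem:decouple} shows that a solution of \eqref{eq:rpca}, if one exists, does no better than one of the two obvious ways. Theorem~\ref{thm:border}(i) shows that limits of the kind above beat both of them unless the fit is already exact. Hence \eqref{eq:example} is totally ill-posed.

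\subsection{Connection with matrix rigidity}

Valiant's rigidity function \cite{Val} is $\Rig(M,r)=\min\{s:M\in\LS(r,s)\}$. For $0\le r\le\min(m,n)$ it satisfies
\begin{equation}\label{eq:valiant}
\Rig(M,r)\le(m-r)(n-r).
\end{equation}
Equality holds outside a closed set of measure zero, because $\LS_{m,n}(r,s)$ is a semialgebraic set of dimension at most $r(m+n-r)+s$. A matrix attaining equality for every $r$ is called maximally rigid.

For a totally ill-posed matrix, the pairs at which \eqref{eq:rpca} has no solution are exactly those with $r\ge1$ and $1\le s<\Rig(M,r)$. Statement \eqref{eq:range} says that $\Rig(M,r)>(m-r-3)(n-r-3)$, so \eqref{eq:valiant} leaves only the constant $3$ to be improved. Section~\ref{sec:main} proves Theorem~\ref{thm:intro}. Section~\ref{sec:examples} gives explicit examples, examples containing almost arbitrary data, and the result for matrix completion.

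\section{Main result}\label{sec:main}

Write $d_X(r,s)$ for the distance from a matrix $X$ to $\LS(r,s)$. It is continuous in $X$ and nonincreasing in $r$ and $s$. If $X$ has $N$ entries, moving the largest entry of a residual into the sparse component gives
\begin{equation}\label{eq:spare}
d_X(r,s+1)\le\sqrt{1-1/N}\;d_X(r,s).
\end{equation}
Thus one spare sparse entry strictly reduces any positive error.

An \emph{optimal pair} for $X$ at $(r,s)$ is a pair $(L,S)$ with $\rank L\le r$ and $\|S\|_0\le s$ whose residual $R=X-L-S$ has norm $d_X(r,s)$. We may multiply $L$ on either side by a matrix near the identity, or vary a nonzero entry of $S$, without losing feasibility. Every optimal pair therefore satisfies
\begin{equation}\label{eq:first}
R^TL=0,\qquad RL^T=0,\qquad R_{ij}S_{ij}=0\ \text{ for all }i,j .
\end{equation}

We begin with matrices of the general form
\begin{equation}\label{eq:form}
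M=\begin{pmatrix}\theta\one_k^T&0\\0&K\end{pmatrix},\qquad\theta>0,
\end{equation}
where $\one_k$ is the vector of $k\ge1$ ones. Let $K^{(j)}$ denote $K$ with its $j$th column removed. The first lemma lets the top row share a rank-one term with $K$. It uses the same scaling by $\epsilon$ and $1/\epsilon$ as the examples in \cite{GG,KLPS,TTV}.

\begin{lemma}[Sharing a rank-one term]\label{lem:share}
Let $M$ be as in \eqref{eq:form} and let $r\ge1$. For all vectors $x,y$ and matrices $L',S$ with $\rank L'\le r-1$,
\begin{equation}\label{eq:share}
d_M\bigl(r,\|S\|_0+\|y\|_0\bigr)\le\|K-xy^T-L'-S\|.
\end{equation}
In particular, for every column index $j$ and every $s\ge1$,
\begin{equation}\label{eq:column}
d_M(r,s)\le d_{K^{(j)}}(r-1,s-1).
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\left[\begin{pmatrix}1\\ \epsilon x\end{pmatrix}
\begin{pmatrix}\theta\one_k^T&\epsilon^{-1}y^T\end{pmatrix}
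+\begin{pmatrix}0&0\\0&L'\end{pmatrix}\right]
+\begin{pmatrix}0&-\epsilon^{-1}y^T\\0&S\end{pmatrix}
=\begin{pmatrix}\theta\one_k^T&0\\ \epsilon\theta x\one_k^T&xy^T+L'+S\end{pmatrix}.
\]
The matrix in square brackets has rank at most $r$, and letting $\epsilon\to0$ gives \eqref{eq:share}. For \eqref{eq:column}, take $x=Ke_j$ and $y=e_j$, and let $L'$ and $S$ range over feasible matrices whose $j$th column is zero.
\end{proof}

The next lemma shows that an attained optimum gains nothing from such sharing.

\begin{lemma}[Attained optima decouple]\label{lem:decouple}
Let $M$ be as in \eqref{eq:form} and let $r\ge1$. Suppose that $d_M(r,s)<\theta$ and that $M$ has an optimal pair at $(r,s)$. Then for
\[
(r',s')=(r-1,s),\qquad\text{or for}\qquad (r',s')=(r,s-k)\ \text{ with }s\ge k,
\]
the matrix $K$ has an optimal pair at $(r',s')$ and $d_K(r',s')=d_M(r,s)$.
\end{lemma}
\begin{proof}
Placing the first row of $M$ in the low-rank or in the sparse component shows that $d_M(r,s)\le d_K(r',s')$ for both choices. Let $(L,S)$ be the optimal pair and $R$ its residual. It suffices to show that the lower right blocks of $L$ and $S$ are feasible for one of the choices, since their residual has norm at most $\|R\|$.

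If each of the first $k$ columns of $S$ is nonzero, the blocks are feasible for $(r,s-k)$. Otherwise we may assume that the first column of $S$ is zero. Let $w^T$ be the first row of $R$, and let $c_j$ be its $j$th column. By \eqref{eq:first}, each row or column of $R$ is orthogonal to the corresponding row or column of both $L$ and $S$. Taking inner products with the rows and columns of $M=L+S+R$ gives
\[
\|c_j\|^2=\theta R_{1j}\quad(j\le k),\qquad
\|w\|^2=\theta\sum_{j\le k}R_{1j}=\sum_{j\le k}\|c_j\|^2\ge\|c_1\|^2 .
\]
The first column of $L$ is $\theta e_1-c_1$, so $R^TL=0$ gives $\theta w=R^Tc_1$. Hence
\[
\theta\|w\|\le\|R\|\,\|c_1\|\le\|R\|\,\|w\| .
\]
Since $\|R\|<\theta$, we get $w=0$ and then $c_1=0$. The first column of $L$ is therefore $\theta e_1$, and the lower right block of $L$ has rank at most $r-1$.
\end{proof}

It remains to find a single $K$ that rules out both alternatives for every $(r,s)$. For the rest of this section let $m\ge n\ge5$, $p=m-3$ and $q=n-4$, so that $p>q\ge1$. For $a\in\R^p$ and $G\in\R^{p\times q}$ define
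\begin{equation}\label{eq:construction}
K(a,G)=\begin{pmatrix}1&0\\1&0\\a&G\end{pmatrix},\qquad
M(a,G)=\begin{pmatrix}1&1&1&0&0\\0&0&0&1&0\\0&0&0&1&0\\0&0&0&a&G\end{pmatrix}\in\R^{m\times n}.
\end{equation}
This is \eqref{eq:form} with $\theta=1$ and $k=3$. Inequality \eqref{eq:column} with $j=1$ gives
\begin{equation}\label{eq:MG}
d_M(r,s)\le d_G(r-1,s-1)\qquad(r,s\ge1).
\end{equation}
We treat the sparsities above and below $p-r$ separately. For the large sparsities, $K$ itself has no inexact optimal pair. For the small ones, Lemma~\ref{lem:share} beats both alternatives. At rank $r$, both statements hold near a suitable $G$ of rank $r$. Adding rank-one terms of rapidly decreasing size then makes them hold for all ranks together.

\subsection{Large sparsity}

In the limit, the first column of $K$ can be fitted with $p-r+1$ sparse entries and no additional rank.

\begin{lemma}\label{lem:absorb}
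Let $K=K(a,G)$, $1\le r\le q$ and $t\ge0$. Then $d_K(r,t+p-r+1)\le d_G(r,t)$.
\end{lemma}
\begin{proof}
Let $L,S\in\R^{p\times q}$ with $\rank L\le r$ and $\|S\|_0\le t$. Choose an $r$-dimensional subspace $W\subseteq\R^p$ containing the columns of $L$. Choose a set $I$ of $r$ indices such that the restriction $W\to\R^I$ is bijective, and fix $i\in I$. Let $z_\epsilon\in W$ have $i$th entry $1/\epsilon$ and agree with $a$ on $I\setminus\{i\}$. Consider
\[
\begin{pmatrix}\one_2&\epsilon\one_2e_i^TL\\ z_\epsilon&L\end{pmatrix}
+\begin{pmatrix}0&0\\ a-z_\epsilon&S\end{pmatrix}.
\]
The first matrix has rank at most $r$, because its top two rows are $\epsilon$ times row $i$ of $(z_\epsilon\ L)$. The second has at most $t+p-r+1$ nonzero entries. The sum tends to $K(a,L+S)$ as $\epsilon\to0$.
\end{proof}

To compare this with an arbitrary competitor, we count the degrees of freedom that a set of fitted entries leaves unused. We measure them by transcendence degree, as in the algebraic matroid approach to matrix completion of Kir\'aly, Theran and Tomioka \cite{KTT}.

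For $1\le r\le q$, call $(a^0,G^0)$ \emph{$r$-generic} if $G^0=XY^T$ with $X\in\R^{p\times r}$ and $Y\in\R^{q\times r}$, where the entries of $a^0$, $X$ and $Y$ are algebraically independent over $\Q$. A polynomial with rational coefficients that vanishes at such a pair vanishes at every $(a,G)$ with $\rank G\le r$. We use the standard fact that
\[
D=r(p+q-r)
\]
is both the dimension of the manifold of $p\times q$ matrices of rank $r$ and the transcendence degree of the field $\Q(G^0)$ generated by the entries of $G^0$. For a set $\Omega$ of positions in a $p\times q$ matrix, let $G^0_\Omega$ denote the entries in those positions, and put
\[
\kappa(\Omega)=D-\trdeg\Q(G^0_\Omega).
\]
We write $P_\Omega$ and $P_I$ for coordinate projections.

\begin{lemma}[Completions near a generic point]\label{lem:generic}
Let $(a^0,G^0)$ be $r$-generic. There is $\eta>0$ such that the following hold for every set of positions $\Omega$, every $I\subseteq\{1,\dots,p\}$, and every $L\in\R^{p\times q}$ with $\rank L\le r$ and $\|P_\Omega(L-G^0)\|<\eta$.
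\begin{enumerate}
\item[(i)] If $\|G-G^0\|<\eta$, then some matrix of rank at most $r$ agrees with $L$ on $\Omega$ and agrees with $G$ in $\kappa(\Omega)$ positions outside $\Omega$.
\item[(ii)] If $z\in\R^p$ satisfies $\rank(z\ L)\le r$ and $\|P_I(z-a^0)\|<\eta$, then $|I|\le r+\kappa(\Omega)$.
\item[(iii)] Suppose, in addition to the hypothesis of (ii), that a row within distance $\eta$ of $(1,0,\dots,0)$ can be appended to $(z\ L)$ while keeping the rank at most $r$. Then $|I|<r+\kappa(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are finitely many choices of $\Omega$ and $I$, and each statement remains true when $\eta$ decreases. We may therefore fix $\Omega$ and $I$ and treat the three statements separately. Write $\kappa=\kappa(\Omega)$.

(i) Choose $B\subseteq\Omega$ such that $G^0_B$ is a transcendence basis of $\Q(G^0_\Omega)$. Extend it to a transcendence basis $G^0_{B\cup C}$ of $\Q(G^0)$. The set $C$ of added positions is disjoint from $\Omega$ and has $\kappa$ elements. For each position $\omega\notin B\cup C$, take the minimal polynomial of $G^0_\omega$ over $\Q(G^0_B)$ if $\omega\in\Omega$, and over $\Q(G^0_{B\cup C})$ otherwise. Clearing denominators gives a rational polynomial $f_\omega$ in the entry at $\omega$ and the entries in $B$, respectively $B\cup C$. It vanishes on all matrices of rank at most $r$. Its derivative with respect to the entry at $\omega$ is nonzero at $G^0$, because minimal polynomials in characteristic zero have simple roots.

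Consequently, if a tangent vector at $G^0$ to the rank-$r$ manifold vanishes on $B\cup C$, then it is zero. As $|B\cup C|=D$, these entries are local coordinates on the manifold. For small $\eta$ there is thus a matrix $L'$ of rank $r$ with $L'_B=L_B$ and $L'_C=G_C$, and $L'\to G^0$ uniformly as $\eta\to0$. For $\omega\in\Omega\setminus B$, both $L_\omega$ and $L'_\omega$ are roots of $f_\omega(L_B,\cdot)$ close to $G^0_\omega$. For small $\eta$ they coincide, by the uniqueness part of the implicit function theorem. Hence $L'$ agrees with $L$ on $\Omega$.

(ii) The conclusion depends only on $I$ and $\Omega$. It therefore suffices to prove it when the hypothesis is met for arbitrarily small $\eta$, say by a sequence $(z^\nu\ L^\nu)$ with $\eta_\nu\to0$.

Let $\mathcal A$ be the ring of functions given by rational polynomials on the set of $p\times(q+1)$ matrices $(z\ L)$ of rank at most $r$. It is isomorphic to the ring generated by the entries of the product of a $p\times r$ and an $r\times(q+1)$ matrix of indeterminates. So $\mathcal A$ is an integral domain of transcendence degree $D+r$. Let $\mathcal A_0$ be the $\Q$-subalgebra generated by the coordinates $z_I$ and $L_\Omega$. These coordinates converge along our sequence, so
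\[
\varphi(f)=\lim_{\nu\to\infty}f(z^\nu,L^\nu)
\]
defines a surjective homomorphism $\varphi:\mathcal A_0\to\Q[a^0_I,G^0_\Omega]$. It is injective, because a rational polynomial that vanishes at $(a^0,G^0)$ vanishes whenever $\rank L\le r$. Therefore
\[
|I|+D-\kappa=\trdeg\mathcal A_0\le\trdeg\mathcal A=D+r .
\]

(iii) Take a sequence as in (ii), now with appended rows $(\alpha^\nu,\beta^\nu)\to(1,0)$, and suppose that $|I|=r+\kappa$. Then $\mathcal A$ is algebraic over $\mathcal A_0$. Each nonzero $f\in\mathcal A$ satisfies an equation
\[
b_Nf^N+\dots+b_1f+b_0=0,\qquad b_i\in\mathcal A_0,\quad b_0\ne0,\quad b_N\ne0 .
\]
Along the sequence the coefficients converge, and the limits $\varphi(b_0)$ and $\varphi(b_N)$ are nonzero. Hence $|f(z^\nu,L^\nu)|$ is bounded above and away from zero for large $\nu$.

Apply this to the entries of $(z\ L)$ and to the leading $r\times r$ minor of $L$. We find that $(z^\nu\ L^\nu)$ is bounded and that the leading $r\times r$ block of $L^\nu$ has a bounded inverse. The appended row is then a linear combination of the first $r$ rows of $(z^\nu\ L^\nu)$. Since $\beta^\nu\to0$, the coefficients of this combination tend to zero. Thus $\alpha^\nu\to0$, a contradiction.
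\end{proof}

\begin{lemma}[No optimal pair at large sparsity]\label{lem:large}
Let $(a^0,G^0)$ be $r$-generic. For all $(a,G)$ in a neighbourhood of $(a^0,G^0)$ and all $s\ge p-r+1$, the matrix $K(a,G)$ has no optimal pair at $(r,s)$ with nonzero residual.
\end{lemma}
\begin{proof}
Take $\eta$ from Lemma~\ref{lem:generic}, and let $\|a-a^0\|<\eta/2$ and $\|G-G^0\|<\eta/2$. Suppose that $(\hat L,\hat S)$ is an optimal pair for $K=K(a,G)$ with residual $R\ne0$. Lemma~\ref{lem:absorb} gives $\|R\|\le d_G(r,0)<\eta/2$.

Let $(z\ L)$ consist of the last $p$ rows of $\hat L$. Let $I$ and $\Omega$ be the positions within $a$ and within $G$ at which $\hat S$ vanishes. Let $h$ be the number of nonzero entries in the top two rows of $\hat S$. With $\kappa=\kappa(\Omega)$ and $t=pq-|\Omega|-\kappa$, we have
\begin{equation}\label{eq:count}
s\ \ge\ h+(p-|I|)+(pq-|\Omega|)\ =\ t+(p-r+1)+\bigl[h+(r+\kappa-|I|)-1\bigr].
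\end{equation}
The hypothesis of Lemma~\ref{lem:generic}(ii) holds by the triangle inequality. If $h\le1$, one of the top two rows of $\hat S$ is zero, and the corresponding row of $\hat L$ meets the hypothesis of (iii). It follows that the square bracket in \eqref{eq:count} is at least $0$ if $h=0$, and at least $1$ if $h\ge1$.

Now let $\tilde L$ be any matrix with $\rank\tilde L\le r$ and $\|P_\Omega(G-\tilde L)\|\le\|R\|$. The matrix $L$ is one example. Apply Lemma~\ref{lem:generic}(i) to $\tilde L$, and use sparse entries in the $t$ remaining positions. This gives
\begin{equation}\label{eq:convert}
d_G(r,t)\le\|P_\Omega(G-\tilde L)\|\le\|R\| .
\end{equation}

If $h\ge1$, then Lemma~\ref{lem:absorb}, \eqref{eq:spare} and \eqref{eq:convert} give $\|R\|\le d_G(r,t+1)<\|R\|$, which is impossible. If $h=0$, then
\[
\|R\|\le d_G(r,t)\le\|P_\Omega(G-L)\|\le\|R\| ,
\]
so $R$ vanishes outside $\Omega$. The first row of $\hat L$ is then exactly $(1,0,\dots,0)$, which forces $\rank L\le r-1$. Choose a position in $\Omega$ at which $L$ differs from $G$, and let $\tilde L$ be $L$ with that entry corrected. Then $\rank\tilde L\le r$, and \eqref{eq:convert} gives $d_G(r,t)<\|R\|$. This contradicts the last display.
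\end{proof}

\subsection{Small sparsity}

We now fix the vectors from which $G$ is built. Choose $a^0,u_1,\dots,u_q\in\R^p$ with algebraically independent entries, and put
\[
\hat a=\begin{pmatrix}\one_2\\a^0\end{pmatrix},\qquad
\hat u_j=\begin{pmatrix}0\\u_j\end{pmatrix},\qquad
U_r=\begin{pmatrix}\hat a&\hat u_1&\cdots&\hat u_r\end{pmatrix}\in\R^{(p+2)\times(r+1)} .
\]
Let $U_{r,I}$ be $U_r$ with the rows in a set $I$ deleted. Let $\gamma_{r,I}$ be the distance from the last column of $U_{r,I}$ to the span of its other columns, and let $\gamma_r(t)=\min_{|I|\le t}\gamma_{r,I}$.

If $|I|\le p-r$, then $U_{r,I}$ has full column rank. Indeed, it retains either one of the top two rows and at least $r$ of the lower rows, or at least $r+2$ of the lower rows. So $\gamma_r(t)>0$ for $0\le t\le p-r$. For such $t$ we also have $\gamma_r(t+1)<\gamma_r(t)$, by deleting one more row in which the least-squares residual is nonzero. We can therefore fix $\delta\in(0,1)$ such that
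\begin{equation}\label{eq:delta}
\gamma_r(t+1)+\delta\|u_r\|<(1-\delta)\gamma_r(t)\qquad(1\le r\le q,\ \ 0\le t\le p-r).
\end{equation}

Next choose a $q\times q$ matrix $(v_1\ \cdots\ v_q)$ within Frobenius distance $\delta$ of the identity, such that the entries of $a^0$, the $u_j$ and the $v_j$ are jointly algebraically independent. For positive rational numbers $\tau_1,\dots,\tau_q$, to be chosen later, put
\begin{equation}\label{eq:Gr}
G_r=\sum_{j=1}^r\tau_ju_jv_j^T\qquad(0\le r\le q).
\end{equation}
For $r\ge1$ the pair $(a^0,G_r)$ is $r$-generic.

\begin{lemma}[Sharing wins at small sparsity]\label{lem:small}
Let $1\le r\le q$ and fix $\tau_1,\dots,\tau_{r-1}$. For all sufficiently small $\tau_r>0$, the matrices $K=K(a^0,G_r)$ and $M=M(a^0,G_r)$ satisfy
\begin{equation}\label{eq:small}
d_M(r,t+3)<d_K(r,t)\quad\text{and}\quad d_M(r+1,1)<d_K(r,t)\qquad(0\le t\le p-r).
\end{equation}
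\end{lemma}
\begin{proof}
We first bound $d_K(r,t)$ from below. Write $K=U_r\Delta Z^T$, where $\Delta=\diag(1,\tau_1,\dots,\tau_r)$ and $Z$ is block diagonal with blocks $1$ and $(v_1\ \cdots\ v_r)$. All $r+1$ singular values of $Z$ are at least $1-\delta$. Suppose that $\rank L\le r$ and $\|S\|_0\le t$, and let $I$ be the set of nonzero rows of $S$. Deleting these rows and applying the Eckart--Young theorem gives
\[
\|K-L-S\|\ge\sigma_{r+1}(U_{r,I}\Delta Z^T)\ge(1-\delta)\,\sigma_{r+1}(U_{r,I}\Delta)
=\frac{1-\delta}{\|\Delta^{-1}U_{r,I}^{+}\|_{\mathrm{op}}},
\]
where $\sigma_{r+1}$ is the $(r+1)$st largest singular value and $U_{r,I}^+$ is the pseudoinverse. As $\tau_r\to0$, every row of $\tau_r\Delta^{-1}U_{r,I}^+$ except the last tends to zero. The last row is that of $U_{r,I}^+$, and its norm is $1/\gamma_{r,I}$. There are finitely many sets $I$, so
\begin{equation}\label{eq:lower}
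\liminf_{\tau_r\to0}\ d_K(r,t)/\tau_r\ \ge\ (1-\delta)\gamma_r(t)>0 .
\end{equation}

For the upper bound, use the definition of $\gamma_r(t+1)$ to write
\[
\hat u_r=\lambda\hat a+u+\zeta+\rho,\qquad
u\in\spn(\hat u_1,\dots,\hat u_{r-1}),\quad\|\zeta\|_0\le t+1,\quad\|\rho\|=\gamma_r(t+1).
\]
Splitting $v_r$ as $e_r+(v_r-e_r)$ gives
\[
K=\hat a\,(1,\ \tau_r\lambda e_r^T)+L'+\tau_r\zeta\,(0,\ e_r^T)
+\tau_r\bigl[\rho\,(0,\ e_r^T)+\hat u_r\,(0,\ v_r^T-e_r^T)\bigr],
\]
where the columns of $L'$ lie in $\spn(\hat u_1,\dots,\hat u_{r-1})$. The row factor of the first term has at most two nonzero entries, and the third term has at most $t+1$. Hence \eqref{eq:share} gives
\[
d_M(r,t+3)\le\tau_r\bigl(\gamma_r(t+1)+\delta\|u_r\|\bigr).
\]
Together with \eqref{eq:delta} and \eqref{eq:lower}, this proves the first inequality in \eqref{eq:small}. The second follows from \eqref{eq:lower}, because \eqref{eq:MG} gives $d_M(r+1,1)\le d_{G_r}(r,0)=0$.
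\end{proof}

\subsection{Almost maximally rigid, totally ill-posed matrices}

The conclusions of Lemmas~\ref{lem:large} and~\ref{lem:small} hold on open sets, which allows us to combine all the ranks.

\begin{theorem}\label{thm:open}
Let $m\ge n\ge5$. There is a nonempty open set $\mathcal O\subseteq\R^p\times\R^{p\times q}$ such that $M(a,G)$ is totally ill-posed for every $(a,G)\in\mathcal O$.
\end{theorem}
\begin{proof}
We choose the numbers $\tau_r$ in \eqref{eq:Gr} one at a time, together with nested open sets $\mathcal O_r$ containing $(a^0,G_r)$. Start with $\mathcal O_0=\{(a,G):\|G\|<1\}$, which contains $(a^0,G_0)=(a^0,0)$. Given $\mathcal O_{r-1}$, take a rational $\tau_r>0$ so small that $(a^0,G_r)\in\mathcal O_{r-1}$ and Lemma~\ref{lem:small} applies. The inequalities \eqref{eq:small} are finitely many strict inequalities between continuous functions of $(a,G)$. So $(a^0,G_r)$ has an open neighbourhood $\mathcal O_r\subseteq\mathcal O_{r-1}$ on which both \eqref{eq:small} and the conclusion of Lemma~\ref{lem:large} hold at rank $r$. On $\mathcal O=\mathcal O_q$ they hold at every rank from $1$ to $q$.

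Fix $(a,G)\in\mathcal O$, and write $M=M(a,G)$ and $K=K(a,G)$. Suppose that $r,s\ge1$, that $M\notin\LS(r,s)$, and that $M$ has an optimal pair at $(r,s)$. Its residual is nonzero, so \eqref{eq:MG} gives
\[
0<d_M(r,s)\le d_G(r-1,0)\le\|G\|<1 .
\]
In particular $r\le q$. By Lemma~\ref{lem:decouple}, $K$ has an optimal pair at $(r',s')$, where $(r',s')$ is $(r,s-3)$ or $(r-1,s)$, and
\begin{equation}\label{eq:equal}
d_K(r',s')=d_M(r,s)\in(0,1).
\end{equation}

Suppose first that $r'\ge1$. Lemma~\ref{lem:large} forces $s'\le p-r'$, so \eqref{eq:small} applies at rank $r'$ with $t=s'$. If $(r',s')=(r,s-3)$, its first inequality contradicts \eqref{eq:equal}. If $(r',s')=(r-1,s)$, its second inequality gives $d_M(r,s)\le d_M(r'+1,1)<d_K(r',s')$, again contradicting \eqref{eq:equal}.

The remaining case is $r=1$ and $(r',s')=(0,s)$. Since $d_K(0,s)<1$, an optimal sparse approximation of $K$ is nonzero at both of the top two entries of the first column. Hence $s\ge2$ and $d_G(0,s-2)\le d_K(0,s)$. Now \eqref{eq:MG} and \eqref{eq:spare} give $d_M(1,s)\le d_G(0,s-1)<d_K(0,s)$, which contradicts \eqref{eq:equal}.
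\end{proof}

\begin{lemma}\label{lem:rigid}
For some $(a,G)\in\mathcal O$, a positive multiple of $M(a,G)$ is a totally ill-posed integer matrix satisfying \eqref{eq:range}.
\end{lemma}
\begin{proof}
The maximally rigid matrices contain a dense open set. So $\mathcal O$ contains a rational point for which the $(m-3)\times(n-3)$ matrix $(a\ G)$ is maximally rigid. Let $M=M(a,G)$ and $1\le r\le n-3$, and suppose that $\rank(M-S)\le r$. Then $S$ has at least $(m-r-3)(n-r-3)$ nonzero entries in the block occupied by $(a\ G)$.

If the first row of $S$ is nonzero, it contributes at least one more entry. If it is zero, the first row of $M-S$ is $(1,1,1,0,\dots,0)$. The block of $M-S$ occupied by $(a\ G)$ then has rank at most $r-1$, so $\|S\|_0\ge(m-r-2)(n-r-2)$. In both cases $\|S\|_0>(m-r-3)(n-r-3)$. Finally, the sets $\LS(r,s)$ are invariant under scaling, so we may clear denominators.
\end{proof}

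\section{Further examples for Robust PCA and matrix completion}\label{sec:examples}

The block $G$ in Section~\ref{sec:main} was chosen with widely separated scales so that the top row could be short. With a longer top row, almost any $G$ will do, and so will some explicit ones.

\begin{theorem}\label{thm:border}
Let $p,q\ge2$ be arbitrary. For $G\in\R^{p\times q}$ and $\theta>\|G\|$, let
\[
M=\begin{pmatrix}\theta\one_{q+1}^T&0\\0&G\end{pmatrix}\in\R^{(p+1)\times(2q+1)} .
\]
\begin{enumerate}
\item[(i)] If $G$ has no zero entries and its columns are orthogonal with distinct norms, then $M$ is totally ill-posed.
\item[(ii)] For Lebesgue almost every $G$ and every $\theta>\|G\|$, problem \eqref{eq:rpca} for $M$ has no solution for any $1\le r<\min(p,q)$ and $1\le s<(p-r)(q-r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $r,s\ge1$, that $M\notin\LS(r,s)$, and that $M$ has an optimal pair at $(r,s)$. Then $0<d_M(r,s)\le\|G\|<\theta$, so Lemma~\ref{lem:decouple} applies with $k=q+1$.

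Every matrix of rank at most $r$ has the form $xy^T+L'$ with $\rank L'\le r-1$, and here $\|y\|_0\le q$. If $s\ge q+1$, inequality \eqref{eq:share} therefore gives $d_M(r,s)\le d_G(r,s-q)$. By \eqref{eq:spare}, this excludes the alternative $d_M(r,s)=d_G(r,s-q-1)$. So $G$ has an optimal pair $(L,S)$ at $(r-1,s)$ whose residual $R$ satisfies $\|R\|=d_M(r,s)>0$. By \eqref{eq:spare} again, $S\ne0$.

Let $j$ index any nonzero column of $S$. Then \eqref{eq:column} gives
\[
\|R\|\le d_{G^{(j)}}(r-1,s-1)\le\|R^{(j)}\| ,
\]
so column $j$ of $R$ is zero. Moreover, column $j$ of $S$ has exactly one nonzero entry $S_{ij}$. Otherwise $d_{G^{(j)}}(r-1,s-2)\le\|R\|$, and \eqref{eq:spare} would contradict the first inequality above.

Let $H$, $L_0$ and $R_0$ be the submatrices of $G$, $L$ and $R$ formed by the columns in which $S$ vanishes. Then $H=L_0+R_0$, and $R_0$ contains all nonzero columns of $R$. By \eqref{eq:first} we have $R_0L_0^T=0$ and $L_0^TR=0$, and so $HH^T=L_0L_0^T+RR^T$. Let $x$ be a left singular vector of $R$ with nonzero singular value. It is orthogonal to the columns of $L$, and hence is an eigenvector of $HH^T$ with nonzero eigenvalue. Fix $j$ and $i$ as above. Since $Ge_j=Le_j+S_{ij}e_i$, we obtain
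\begin{equation}\label{eq:tie}
x^T(Ge_j-S_{ij}e_i)=0 .
\end{equation}

In case (i), $x$ must be a nonzero multiple of a column of $H$. Then $x^TGe_j=0$ and $x_i\ne0$, which contradicts \eqref{eq:tie}.

In case (ii), we may assume that $G$ is maximally rigid. In the stated range we then have $G\notin\LS(r,s)$, hence $M\notin\LS(r,s)$, and the argument above applies. Since $G=(L+R)+S$, we also have $\rank R\ge2$. So \eqref{eq:tie} holds for two orthonormal eigenvectors $x,x'$ of $HH^T$ with nonzero eigenvalues. Therefore $Ge_j$ lies in the proper subspace $\spn(e_i)+\{x,x'\}^\perp$ of $\R^p$. For almost every $H$ the nonzero eigenvalues of $HH^T$ are simple, and then there are only finitely many such subspaces. The column $Ge_j$ is not among those forming $H$, and there are finitely many choices of these columns and of $j$. By Fubini's theorem, $G$ lies in a null set that does not depend on $\theta$.
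\end{proof}

For an explicit family, multiply the $j$th column of a Hadamard matrix of order $N\ge2$ by $j$, call the result $G$, and take $\theta=N^2$. Part (i) gives a totally ill-posed integer matrix of size $(N+1)\times(2N+1)$. The case $N=2$ is \eqref{eq:example}.

In matrix completion the support of the sparse component is prescribed. One missing entry is then enough to destroy existence at every positive rank below full rank.

\begin{theorem}\label{thm:mc}
Let $p,q\ge2$. For almost every $G\in\R^{p\times q}$ and every $\theta>\|G\|$, the following holds for $M=\left(\begin{smallmatrix}\theta&0\\0&G\end{smallmatrix}\right)$. If $\Omega$ consists of all positions except $(1,2)$, then
\[
\min_L\ \|P_\Omega(M-L)\|\quad\text{s.t.}\quad\rank L\le r
\]
has no solution for any $1\le r\le\min(p,q)$.
\end{theorem}
\begin{proof}
Suppose that $L$ is a solution, and put $R=P_\Omega(M-L)$ and $S=M-L-R$. The sequence that proves \eqref{eq:column} for $k=j=s=1$ has its sparse part in position $(1,2)$. Hence $\|R\|\le d_{G^{(1)}}(r-1,0)<\theta$. The conditions \eqref{eq:first} hold and the first column of $S$ is zero. The proof of Lemma~\ref{lem:decouple} then shows that the lower right block of $L$ has rank at most $r-1$. Thus
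\[
d_G(r-1,0)\le\|R\|\le d_{G^{(1)}}(r-1,0).
\]
It follows that the residual of the best rank-$(r-1)$ approximation of $G$ has zero first column. So either $\sigma_r(G)=0$, or the $r$th right singular vector of $G$ has zero first entry. A standard Gaussian matrix almost surely has distinct nonzero singular values, and each of its right singular vectors spans a uniformly distributed line. Both events therefore have measure zero.
\end{proof}

\section{Conclusion}

The ill-posedness of Robust PCA identified in \cite{TTV} cannot in general be avoided by choosing a different positive rank and sparsity, short of fitting the data exactly. For every $n\ge5$, one $n\times n$ matrix has no best approximation for any $r,s\ge1$ with $n\ge r+\sqrt s+3$. Our results concern global minimizers in the Frobenius norm. They do not exclude convergence of a particular algorithm to a local minimizer, and they are consistent with guarantees that bound the coherence or the norm of $L$, such as those in \cite{TV}.

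Two questions remain. The first is whether the additive constant can be removed, that is, whether for every $n$ some $n\times n$ matrix is both totally ill-posed and maximally rigid. The second concerns the size of the entries. The proof of Theorem~\ref{thm:intro} relies on generic choices and gives no bound on them, and we do not know whether integers of polynomial size suffice.

\begin{thebibliography}{9}

\bibitem{CLMW}
E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, \emph{Robust principal component analysis?}, J. ACM, 58 (2011), pp.~1--37.

\bibitem{CSPW}
V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky, \emph{Rank-sparsity incoherence for matrix decomposition}, SIAM J. Optim., 21 (2011), pp.~572--596.

\bibitem{dSL}
V.~de~Silva and L.-H. Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~1084--1127.

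\bibitem{GG}
N.~Gillis and F.~Glineur, \emph{Low-rank matrix approximation with weights or missing data is NP-hard}, SIAM J. Matrix Anal. Appl., 32 (2011); arXiv:1012.0197.

\bibitem{KTT}
F.~J. Kir\'aly, L.~Theran, and R.~Tomioka, \emph{The algebraic combinatorial approach for low-rank matrix completion}, J. Mach. Learn. Res., 16 (2015); arXiv:1211.4116.

\bibitem{KLPS}
A.~Kumar, S.~V. Lokam, V.~M. Patankar, and J.~Sarma M.~N., \emph{Using elimination theory to construct rigid matrices}, Comput. Complexity, 23 (2014), pp.~531--563.

\bibitem{TTV}
J.~Tanner, A.~Thompson, and S.~Vary, \emph{Matrix rigidity and the ill-posedness of Robust PCA and matrix completion}, SIAM J. Math. Data Sci., 1 (2019), pp.~537--554; arXiv:1811.05919.

\bibitem{TV}
J.~Tanner and S.~Vary, \emph{Compressed sensing of low-rank plus sparse matrices}, Appl. Comput. Harmon. Anal., 64 (2023); arXiv:2007.09457.

\bibitem{Val}
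L.~G. Valiant, \emph{Graph-theoretic arguments in low-level complexity}, in Mathematical Foundations of Computer Science 1977, Lecture Notes in Comput. Sci. 53, Springer, 1977, pp.~162--176.

\end{thebibliography}
\end{document}
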